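# Gibbs sampling from random initialization attains the Bayes risk in $\mathbb Z_2$ synchronization near the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-site Gibbs sampler (Glauber dynamics) on the exact posterior of $\mathbb Z_2$ synchronization, started from uniformly random signs. Earlier guarantees for this chain use an informative start or a temperature higher than that of the posterior. Without such help, the chain first falls into a spin glass phase. We prove that, for every signal strength $1<\lambda\le\sqrt{3/2}$, it leaves this phase and reaches the Bayes-optimal overlap after $\Theta(n\log n)$ updates. An average of consecutive samples then attains the Bayes risk. The proof combines two results that hold for all $\lambda>1$. The first is a comparison principle for the dynamics of a single spin. The second says that every stable solution of the TAP equations that can be found with $o(n)$ matrix-vector products is Bayes-optimal.

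## 1 Introduction

Suppose that a uniformly random vector $v\in\{\pm1\}^n$ is to be estimated from the symmetric matrix

$$M_{ij}=\frac{\lambda}{n}v_iv_j+W_{ij},\qquad W_{ij}\overset{\rm i.i.d.}{\sim}\mathcal N(0,1/n)\quad(i<j),\qquad M_{ii}=W_{ii}=0.\tag{1}$$

This is $\mathbb Z_2$ synchronization, the Gaussian counterpart of the two-community block model. The posterior is $\pi(x)\propto\exp(\frac\lambda2x^\top Mx)$, and nontrivial estimation is possible exactly when $\lambda>1$. In that case the equation

$$q=\mathbb E\tanh(\lambda^2q+\lambda\sqrt q\,Z),\qquad Z\sim\mathcal N(0,1),\tag{2}$$

has a unique positive root $q^\star$, and the Bayes risk for estimating $vv^\top/n$ in squared Frobenius norm tends to $1-q^{\star2}$ (Deshpande et al., 2017).

Approximate message passing (AMP) attains this risk from a spectral initialization (Montanari and Venkataramanan, 2021). Li, Fan and Wei (2023) removed the spectral step: for $1<\lambda\le1.2$, randomly initialized AMP succeeds in a logarithmic number of iterations. Chen et al. (2026) have since analyzed random initialization for AMP in phase retrieval. These results use the Onsager correction, which keeps the iterates nearly Gaussian.

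The Gibbs sampler has no such correction. Simulations in block models nevertheless suggest that it is as accurate as message passing (Decelle et al., 2011). Whether it reaches Bayes-optimal performance in polynomial time is Question 1.1 of Rajaraman and Wu (2025). The known guarantees for (1) modify the procedure in one of two ways.

- *A higher temperature.* Liu et al. (2024) proved weak recovery for large $\lambda$ when the posterior is tempered so that the noise is in its high-temperature phase. Rajaraman and Wu (2025) identified the overlap of the tempered chain under a mixing hypothesis. Du et al. (2026) obtained weak recovery by Markov chains for every $\lambda>1$ from functional inequalities for that phase.
- *An informative start.* For large $\lambda$, Paliy and Sohn (2026) proved rapid mixing within a phase of $\pi$ from any configuration with overlap at least $C/\lambda$.

Random initialization is understood for Langevin dynamics with a spherical prior and large $\lambda$ (Gheissari et al., 2026), where the energy is a quadratic form on the sphere.

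### 1.1 This paper: the randomly initialized Gibbs sampler

**The algorithm.** Each site $j$ has a rate-one Poisson clock. When it rings, the spin $x_j\in\{\pm1\}$ is redrawn with mean

$$\tanh\big(\lambda(Mx)_j\big).\tag{3}$$

One unit of time corresponds to about $n$ updates.

**Random initialization.** We take $x_0$ uniform on $\{\pm1\}^n$ and independent of $(v,W)$. While its overlap with $v$ is small, the chain behaves like the Sherrington–Kirkpatrick (SK) spin glass after a quench below the critical temperature. This raises the following question.

> *Does the sampler remain in a glassy state, or does it reach the Bayes-optimal state unaided?*

### 1.2 Main contributions and technical challenges

We show that it reaches the Bayes-optimal state in logarithmic time for every fixed $\lambda\in(1,\sqrt{3/2}]$. This interval contains every fixed $\lambda$ covered by Li, Fan and Wei (2023). To our knowledge, this is the first proof of Bayes optimality for the untempered, randomly initialized sampler in this model at any fixed $\lambda>1$. There are three obstacles.

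- The glassy dynamics has no known solution, and it must be controlled for time of order $\log n$. We use only inequalities for its response function. These are obtained on bounded windows, from whatever state the chain has reached.
- The Thouless–Anderson–Palmer (TAP) equations are expected to have exponentially many solutions (Thouless et al., 1977; Bray and Moore, 1980). Theorem 2 shows that the spurious stable solutions cannot be reached.
- Marginally stable solutions could still stop the chain at a positive but suboptimal overlap. We exclude them by comparing each spin with a mirror copy whose label is reversed.

Several ingredients have clear antecedents. The single-spin description is that of dynamical mean-field theory (Sompolinsky and Zippelius, 1982; Ben Arous and Guionnet, 1995; Grunwald, 1996). Marginal stability of the SK dynamics was predicted by Cugliandolo and Kurchan (1994). Cugliandolo et al. (1997) bounded violations of the fluctuation-dissipation relation by entropy production, an idea related to the local stationarity of Liu et al. (2024). The result closest to Theorem 2 is that of Huang and Sellke (2025), who proved hardness of finding stable optima in unplanted spin glasses by a different method.

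### 1.3 Notation

For $x,y\in\mathbb R^n$, let $\langle x\rangle=\frac1n\sum_ix_i$, $\langle x,y\rangle=\frac1n\,x\cdot y$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean and maximum norms are $|x|$ and $|x|_\infty$. Functions act entrywise, and $\circ$ is the entrywise product. For $f$ on $\{\pm1\}^n$, set $\partial_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$ and $\nabla f=(\partial_jf)_j$. Constants may depend on $\lambda$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Main results

Define the overlap and the window averages

$$\alpha_t=\langle v,x_t\rangle,\qquad m_{k,\ell}=\frac1\ell\int_k^{k+\ell}x_t\,dt\qquad(k,\ell\text{ integers}).$$

**Theorem 1.** *Fix $\lambda>1$ and run the sampler (3) from random initialization. There are constants $\varepsilon_0,c_\star,C_\star>0$ such that the following hold for $\varsigma=\inf\{t:|\alpha_t|\ge\varepsilon_0\}$.*

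- ***(Crossing time)*** *W.h.p., $c_\star\log n\le\varsigma\le C_\star\log n$.*
- ***(Arrival at the Bayes-optimal state)*** *Suppose $\lambda\le\sqrt{3/2}$. For every $\eta>0$ and every fixed $\ell\ge\ell_0(\eta)$, the first integer $k\ge\varsigma$ with*

$$\sup_{k\le t\le k+\ell}\big||\alpha_t|-q^\star\big|\le\eta\qquad\text{and}\qquad\big|\|m_{k,\ell}\|^2-q^\star\big|\le\eta\tag{4}$$

*satisfies $k=\varsigma+O_{\mathbb P}(1)$.*

**Remark 1 (Range of $\lambda$ and scope).** The bound $\lambda\le\sqrt{3/2}$ is used only in the scalar inequality (22). We do not prove Bayes optimality for larger $\lambda$. The theorem concerns windows of arbitrary fixed length, and it does not assert mixing in total variation.

**Dynamics after random initialization.** The proof distinguishes three phases.

- **Phase #1: choice of a sign.** At bounded times, $\sqrt n\,\alpha_t$ follows a linear Volterra equation driven by Gaussian noise. This replaces the noisy one-step recursion of Li, Fan and Wei (2023).
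- **Phase #2: exponential growth.** The glassy states that the chain visits amplify the overlap, which grows from $n^{-1/2}$ to a constant.
- **Phase #3: exit from the glass.** Within a further bounded time, the window averages approach a stable solution of the TAP equations.

**Asymptotic optimality.** A good window can be selected from the samples alone.

**Corollary 1.** *Let $1<\lambda\le\sqrt{3/2}$ and $2C_\star\log n\le T\le n^{1/4}$. Let $\widehat m$ be the vector of largest norm among the $m_{k,\ell}$ with $k+\ell\le T$. Then*

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\ \mathbb E\,\Big|\frac1{n^2}\big\|vv^\top-\widehat m\widehat m^\top\big\|_{\mathsf F}^2-(1-q^{\star2})\Big|=0.$$

**Reachable TAP solutions.** For $m\in[-1,1]^n$, define the TAP residual

$$\operatorname{res}(m)=\big\|m-\tanh\big(\lambda Mm-\lambda^2(1-\|m\|^2)m\big)\big\|.$$

Stability refers to the condition $\lambda^2\langle(1-m^2)^2\rangle<1$ of Plefka (1982). In the next theorem only, we restore the diagonal: $M=\lambda vv^\top/n+W$, with independent $W_{ii}\sim\mathcal N(0,2/n)$.

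**Theorem 2.** *Fix $\lambda>1$ and $\gamma,\eta>0$. There is $\delta>0$ such that the following holds for large $n$. Let a randomized algorithm, which may know $v$, make at most $\delta n$ adaptive queries $z\mapsto Mz$ and output $m\in[-1,1]^n$. Then the event*

$$\operatorname{res}(m)\le\delta,\qquad\lambda^2\langle(1-m^2)^2\rangle\le1-\gamma,\qquad\big||\langle v,m\rangle|-q^\star\big|+\big|\|m\|^2-q^\star\big|\ge\eta\tag{5}$$

*has probability at most $e^{-\delta n}$.*

Theorem 2 is proved in Appendix B, and Corollary 1 in Appendix C.

## 3 Proof of Theorem 1

Set $T_n=n^{1/4}$. We work on the event $\{\|W\|_{\rm op}\le3,\ \max_{ij}|W_{ij}|\le n^{-1/3}\}$, which holds w.h.p.

### 3.1 Preliminaries

The lemmas of this subsection are proved in Appendix A.

**Linear response.** Let $A$ be symmetric, with zero diagonal and $\|A\|_{\rm op}\le\lambda+3$. The *$A$-chain* is (3) with $A$ in place of $M$. We take $A=M$ by default. We also use $A=W$, and $A=M^{(i)}$, which is $M$ with site $i$ deleted.

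Write $\tau(x)=\tanh(\lambda Ax)$. The generator is $\mathcal Lf=\sum_j(\tau_j-x_j)\partial_jf$, and $P_t$ is the semigroup. Define the following functions of the starting point $x$:

$$\mu_t=\mathbb E_xx_t,\quad G_t=[\partial_j\mu_{t,l}]_{l,j},\quad D=\operatorname{diag}(1-\tau^2),\quad V=2\operatorname{diag}(1-x\circ\tau),\quad r_t=\tfrac\lambda n\operatorname{tr}(G_tD).$$

Note that $|r_t|\le\lambda$. The *profile* of $x$ is $\mathcal P(x)=(\alpha,c,K,F)$, where

$$\alpha(t)=\langle v,\mu_t\rangle,\qquad c(t,s)=\mathbb E_x\langle x_t,x_s\rangle,\qquad K(t,s)=c(t,s)-\langle\mu_t,\mu_s\rangle,$$

$$F(t,s)=\int_0^{s\wedge t}\mathbb E_x\,r_{t-u}(x_u)\,du.$$

We call $R=\partial_sF$ the *response*.

An *$\varepsilon$-perturbation* of the $A$-chain redraws spin $j$ with mean $\tau_j+\epsilon_j(t)$, where $\epsilon(t)$ is predictable and $\|\epsilon(t)\|\le\varepsilon$. Its *noise* is the martingale $N_t\in\mathbb R^n$ whose $j$-th entry sums, over the rings of $j$, the new spin minus its conditional mean.

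**Lemma 1.** *We have $\|G_t\|_{\rm op}\le e^{Ct}$ and $F(t,s)=\lambda\mathbb E_x\langle x_t,N_s\rangle$. Moreover, for all $L,\eta>0$ there are $\varepsilon,C'>0$ with the following property. For any $\varepsilon$-perturbation started at any $x$, any $s\le t\le L$ and any $z\in[-1,1]^n$, the relations*

$$\langle z,x_t\rangle\approx\langle z,\mu_t(x)\rangle,\qquad\langle x_t,x_s\rangle\approx c(t,s),\qquad\frac1n\int_0^s\operatorname{tr}(G_{t-u}VG_{s-u}^\top)(x_u)\,du\approx K(t,s),$$

$$\lambda\langle x_t,N_s\rangle\approx\int_0^sr_{t-u}(x_u)\,du\approx F(t,s)$$

*hold to within $\eta$ with probability at least $1-C'/n$.*

Thus, w.h.p., the trajectory after every integer time $k\le T_n$ agrees with $\mathcal P(x_k)$ on bounded windows. Also, deleting one site changes a profile by $o(1)$, since the remaining spins form an $O(n^{-1/2})$-perturbation of the $M^{(i)}$-chain.

The next lemma describes the response along one direction $w\in\mathbb R^n$. With all matrices evaluated at $x$, put

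$$\operatorname{err}_L(A,w,x)=\sup_{u,u'\le L}\Big\{|G_u^\top w|_\infty+\sum_{Q\in\{G_uD,\ G_uVG_{u'}^\top\}}\big|w^\top Qw-\tfrac1n\operatorname{tr}Q\big|\Big\}.$$

**Lemma 2.** *(i) If $w$ has i.i.d. entries, either $\mathcal N(0,1/n)$ or uniform on $\pm n^{-1/2}$, then $\mathbb E_w\exp\big(c_Ln(\operatorname{err}_L\wedge1)^2\big)\le C_Ln^C$.*

*(ii) Let $|w|\le3$. Suppose that spin $j$ is redrawn with mean $\tanh(\lambda(Ax)_j+\lambda b_tw_j)+O(1/n)$, where $b_t$ is predictable. Then, for $t\le L$,*

$$w\cdot x_t=w\cdot\mu_t(x_0)+\int_0^tr_{t-s}(x_s)b_s\,ds+\xi_t+O_L\Big(\int_0^t\big(|b_s|\operatorname{err}_L(A,w,x_s)+b_s^2|w|_\infty\big)ds+n^{-1/2}\Big),\tag{6}$$

*where $\mathbb E\xi_t=0$ and $\mathbb E\xi_t^2\le C_L$. Suppose also that $b$ is bounded, $|w|_\infty\to0$, $\int_0^L\operatorname{err}_L\,ds\to0$ in probability, and $K$ converges. Then the finite-dimensional laws of $\xi$ converge to those of a centered Gaussian process with covariance $K$.*

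**Stationary profiles.** Since $\mathbb E\|x_t-x_s\|^2\le4|t-s|$, profiles are uniformly Hölder on compact sets. They therefore lie in a compact metric space under locally uniform convergence.

Let $\mathfrak P$ be the set of profiles $\mathcal P$ such that, for every neighborhood $\mathcal U$ of $\mathcal P$,

$$\limsup_n\ \mathbb P\big(\mathcal P(x_k)\in\mathcal U\text{ for some integer }k\le T_n\big)>0.$$

This set is compact, and w.h.p. every $\mathcal P(x_k)$ with $k\le T_n$ is within $o(1)$ of it. A profile is *stationary* if

$$\alpha(t)\equiv\alpha,\qquad c(t,s)=c(t-s),\qquad F(t,s)=\lambda\big(c(t-s)-c(t)\big)\qquad(s\le t).\tag{7}$$

The last identity is the fluctuation-dissipation relation. Let $\mathfrak S$ be the compact set of stationary members of $\mathfrak P$.

**Lemma 3.** *For every neighborhood $\mathcal U$ of $\mathfrak S$ there is a constant $B$ such that, w.h.p., $\mathcal P(x_k)\in\mathcal U$ for all but $B$ integers $k\le T_n$.*

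**The single-spin process.** Fix a limiting profile and an *input* $(\sigma_0,f)$, consisting of a sign and a function of time. Let $\xi$ be a centered Gaussian process with covariance $K$, and set

$$y(t)=f(t)+\xi(t)+\int_0^tR(t,s)\sigma(s)\,ds.\tag{8}$$

The spin $\sigma$ starts at $\sigma_0$. At the rings of an independent rate-one clock it becomes $\operatorname{sign}(\tanh(\lambda y(t))-U)$, with a fresh $U\sim\mathsf{Unif}[-1,1]$. We write $\mathsf E$ for its expectation. If $R\ge0$, induction over the rings shows that $\sigma$ and $y$ are nondecreasing functions of $f$.

Let $w_i$ be row $i$ of $W$ without its diagonal entry. Define

$$h(t)=W\mu_t(x)-\int_0^tR(t,s)\mu_s(x)\,ds,\qquad \mathcal E_L(x)=\frac1n\sum_i\mathbb E_x\int_0^L\operatorname{err}_L(M^{(i)},w_i,x_{s,-i})\,ds.$$

**Lemma 4.** *(i) There are $L_n\to\infty$ and $\delta_n\to0$ such that, w.h.p., $\mathcal E_{L_n}(x_k)\le\delta_n$ for all integers $k\le T_n$. We call states obeying this bound generic.*

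*Now take any deterministic sequence $(W,v,x)$ such that $\mathcal E_L(x)\to0$ for every $L$ and $\mathcal P(x)\to\mathcal P$.*

*(ii) Uniformly over all but $o(n)$ sites $i$, we have $h_i(t)-w_i\cdot\mu^{(i)}_t(x_{-i})\to0$, where $\mu^{(i)}$ refers to the $M^{(i)}$-chain. Moreover, $(x_{t,i},(Mx_t)_i)$ can be coupled to the process (8) with input $(x_i,\ h_i+\lambda v_i\alpha)$ as follows. The two spins agree on any bounded interval w.h.p. The two fields differ by $o_{\mathbb P}(1)$ at ring times, at finitely many given times, and after averaging over a given interval.*

*(iii) The response of $\mathcal P$ satisfies $R(t,s)\ge c_0e^{-(t-s)}$ for a.e. $s\le t$, with $c_0=c_0(\lambda)>0$.*

Part (iii) applies to every member of $\mathfrak P$. For a profile in $\mathfrak S$, it shows that $c(t)$ decreases to a limit $q\ge0$, which we call the *plateau*.

**Lemma 5.** *Let $\mathcal P\in\mathfrak S$ and $\eta>0$. For every large $\ell$, the components $(c,F)$ of $\mathcal P$ have a neighborhood with the following property. Any sequence $x$ whose components lie in it, and with $\mathcal E_L(x)\to0$ for all $L$, satisfies*

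$$\limsup_n\ \mathbb E_x\big\|m-\tanh\big(\lambda Mm-\lambda^2(1-q)m\big)\big\|\le\eta,\qquad m=m_{0,\ell}.$$

### 3.2 Analysis of the Gibbs dynamics

The proof has four parts.

- Section 3.2.1 shows that, for some $\gamma>0$, every profile in $\mathfrak S$ satisfies

$$|\alpha|=q=q^\star\qquad\text{or}\qquad\lambda^2(1-q)\ge1+2\gamma.\tag{9}$$

- Section 3.2.2 deduces the bounds on $\varsigma$.
- Section 3.2.3 proves that the stationary profiles reached after $\varsigma$ satisfy

$$2|\alpha|\ge\tanh(2\lambda^2|\alpha|)\,(1-q+2\alpha^2).\tag{10}$$

- Section 3.2.4 shows that one of them has $\alpha\ne0$, and combines (9) with (10).

#### 3.2.1 Classifying stationary profiles (Proof of Claim (9))

We first transfer Theorem 2 to the sampler. Consider the chain that computes its fields, with the diagonal restored, only at multiples of $\Delta=n^{-2/3}$. Up to time $T_n+\ell$ it makes $O(n^{11/12})$ queries.

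Changing a field by $d$ costs at most $\lambda^2d^2/2$ in relative entropy per update. The true path law therefore has relative entropy $O(nT_n\Delta)=O(n^{7/12})$ with respect to the modified one. By data processing, an event of probability at most $e^{-\delta n}$ for the modified chain has probability $O(n^{-5/12})$ for the true chain. The diagonal changes residuals by $o(1)$. A union bound now shows that, w.h.p., no $m_{k,\ell}$ with $k\le T_n$ satisfies (5) with $\delta/2$ in place of $\delta$.

Let $\mathcal P\in\mathfrak S$ violate the first alternative in (9), and fix $\gamma'>0$. Along a subsequence, with probability bounded away from zero, some $x_k$ is generic and has its profile in a prescribed neighborhood of $\mathcal P$. Apply Lemmas 1 and 5 at the first such $k$. We obtain vectors $m=m_{k,\ell}$ for which $\operatorname{res}(m)$, $\|m\|^2-q$ and $\langle v,m\rangle-\alpha$ are as small as we wish. By the previous paragraph, these vectors obey

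$$\lambda^2\langle(1-m^2)^2\rangle>1-\gamma'.$$

The field $H=\lambda Mm-\lambda^2(1-\|m\|^2)m$ has $\|H\|\le C\|m\|$. So at most a fraction $\|m\|^2/4$ of its entries exceed $2C$ in absolute value. It follows that $\langle m^2(1-m^2)\rangle\ge c'\|m\|^2-O(\operatorname{res}(m))$ for some $c'>0$. Now use

$$1-\|m\|^2=\langle(1-m^2)^2\rangle+\langle m^2(1-m^2)\rangle$$

and let $\gamma'\to0$. This gives $\lambda^2(1-q)\ge1+c'q$. Since $\lambda>1$, the second alternative in (9) follows.

#### 3.2.2 Evolution of $\alpha_t$ and the bounds on $\varsigma$

On the compact set $\mathfrak S\cap\{|\alpha|\le q^\star/2\}$, the quantity $\lambda^2(1-c(L))$ increases with $L$ to at least $1+2\gamma$. It therefore exceeds $1+\gamma$ throughout this set at some integer $L_0$. By Lemma 3 there is a constant $B$ such that, w.h.p., for all but $B$ of the integers $k\le T_n$ with $|\alpha_k|\le q^\star/2$, the profile of $x_k$ satisfies

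$$\lambda\int_{t-L_0}^tR(t,s)\,ds>1+\gamma\qquad(L_0\le t\le L_0+1).\tag{11}$$

Put

$$w=v/\sqrt n,\qquad X_t=w\cdot x_t=\sqrt n\,\alpha_t,\qquad I_t=\int_0^t|X_s|\,ds,\qquad S_t^2=\int_0^tX_s^2\,ds.$$

The sampler has the form in Lemma 2(ii), with $A=W$ and $b_t=\lambda X_{t-}$. In this subsection, $\tau,\mu,r$ and $\operatorname{err}$ refer to $A=W$.

**Step 1: a priori bounds.** Let $\mathbb Q$ be the law under which $x$ is the $W$-chain. Under $\mathbb Q$, the vector $v$ is independent of $W$ and of the path. Let $\Lambda_t=d\mathbb P/d\mathbb Q$ up to time $t$.

The $\chi^2$-divergence of one update is at most $C(\alpha_t^2+n^{-2})$. Hence $\Lambda_t\exp(-C(S_t^2+t/n))$ is a $\mathbb P$-supermartingale, and $\log\Lambda_t\le CS_t^2+O_{\mathbb P}(1)$ uniformly in $t\le T_n$. If $Y$ is determined by time $t$, Markov's inequality gives

$$\mathbb P(Y>\log\Lambda_t+z)\le e^{-z}\,\mathbb E_{\mathbb Q}e^Y.\tag{12}$$

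Fix an integer $L$ and a small mesh $\delta$ with $1/\delta$ an integer. Below, $\zeta$ denotes an $O_{\mathbb P}(1)$ variable that may depend on $L$ and $\delta$, whereas $C$ depends on neither.

For fixed $z\in[-1,1]^n$ we have $\mathbb E\exp((w\cdot z)^2/4)\le\sqrt2$. Combine this and Lemma 2(i) with (12), Jensen's inequality and a union bound. For all $t\in\delta\mathbb N$ up to $T_n$, we obtain

$$|X_t|+|w\cdot\mu_L(x_t)|+\Big(\frac1\delta\int_{t-\delta}^t(w\cdot\tau(x_s))^2ds\Big)^{1/2}\le CS_t+\zeta(1+t),\tag{13}$$

$$\Big(\int_{t-L}^t\operatorname{err}_L^2\,ds\Big)^{1/2}\le \frac{C_L\big(S_t+\zeta(1+t)+\log n\big)}{\sqrt n}.\tag{14}$$

The martingale terms on these windows are also at most $\zeta(1+t)$, by Doob's inequality and the summability of $(1+t)^{-2}$.

The drift of $X$ is $w\cdot\tau(x_t)+O(|X_t|+n^{-1/2})$. So $X$ oscillates by at most $C\sqrt\delta\,S_t+\zeta(1+t)$ on $[t-\delta,t]$. For small $\delta$ this gives $S_t\le2S_{t-\delta}+\zeta(1+t)$, and it extends the bound on $|X_t|$ to all real $t$. Since $S_t^2\le I_t\sup_{s\le t}|X_s|$, we conclude that

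$$|X_t|+S_t\le CI_t+\zeta(1+t).\tag{15}$$

Grönwall's inequality gives $|X_t|\le\zeta e^{Ct}$, which proves the lower bound on $\varsigma$. It also shows that $\mathbb P$ is contiguous to $\mathbb Q$ on bounded time intervals.

**Step 2: two renewal inequalities.** Let $\vartheta$ be the first time at which $|X_t|\vee I_t\ge\varepsilon\sqrt n$, capped at $T_n$. Given $L>2L_0$ and $\eta>0$, we claim that $\varepsilon$ can be chosen so that the following holds w.h.p. If $L+1\le t\le\vartheta$ and $X\ge0$ on $[t-L-1,t]$, then

$$X_t\ge c_1\int_{t-2L_0}^tX_s\,ds-e_t,\tag{16a}$$

$$X_t\ge(1+\gamma)\inf_{[t-L_0,t]}X-e_t\qquad\text{unless $t$ lies in one of $B$ unit intervals}.\tag{16b}$$

Here $e_t=CI_{t-L}+\eta I_t+\zeta(1+t)$, and $c_1,C$ do not depend on $L$ or $\eta$. The same statement holds for $-X$.

To see this, take a grid time $t$ and apply (6) on $[t-L,t]$. By (13) and (15), the first term is at most $CI_{t-L}+\zeta(1+t)$ in absolute value. By (14), the remainder is at most $C_L(\varepsilon+o(1))S_t+o(1)$.

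In the integral, replace $r_{t-s}(x_s)$ by its averages over the cells of the grid. This costs at most $CL\sqrt\delta\,S_t+\zeta(1+t)$. Until $\vartheta$, the sampler is an $O(\varepsilon)$-perturbation of the $W$-chain. Apply Lemma 1 to increments of $\lambda\langle x_t,N_s\rangle$, once with $A=W$ and once with $A=M$. For small $\varepsilon$, it shows that the cell averages are arbitrarily close to those of the responses of the profiles $\mathcal P(x_k)$.

Lemma 4(iii) now gives (16a), and (11) gives (16b). We choose $\delta$ first and $\varepsilon$ second. The oscillation bound extends both inequalities to all $t$.

These inequalities have the following deterministic consequence, proved in Appendix A.6.

**Lemma 6.** *There is $a=a(c_1,\gamma,L_0,B)\in(0,1)$ with the following property. Let $\ell$ be a multiple of $L_0$. If a nonnegative function $X$ satisfies (16) with error $e$ throughout $[t-\ell,t]$, then $X_t\ge8a\int_{t-\ell}^tX_s\,ds-C_\ell e$.*

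**Step 3: choice of a sign.** We use (6) from time zero, on bounded intervals. By Step 1, the drift of $X$ is bounded in $L^2(dt)$ in probability. Its martingale part has bounded bracket rate and jumps of size $2/\sqrt n$. So $X$ is tight, with continuous limits.

Contiguity and Lemma 2(i) make $\operatorname{err}_L$ negligible. Given $(W,x_0)$, the process $w\cdot\mu_t(x_0)$ is asymptotically Gaussian with covariance $c-K$. Apply Lemma 2(ii), stopping $X$ at a large level. Every subsequential limit satisfies

$$X_t=\xi(t)+\lambda\int_0^tR(t,s)X_s\,ds,\tag{17}$$

where $\xi$ is centered Gaussian with covariance $c$, conditionally on the limiting profile. We have $c_0e^{-(t-s)}\le R\le\lambda$. Also $\lambda\int_{t-L_0}^tR\ge1+\gamma$ for $t\ge L_0$ outside $B$ unit intervals.

Let $g(t)=F(t,1)/\lambda$. This is the limit of $\mathbb E\langle x_t,N_1\rangle$, and $\mathbb E\|N_1\|^2\le1$. So $c(t,s)-g(t)g(s)$ is positive semidefinite. We may therefore write $\xi=\widetilde\xi+Zg$, with $Z$ standard Gaussian and independent of $\widetilde\xi$. Correspondingly $X=\widetilde X+ZY$, where $Y$ solves (17) with forcing $g$ and is positive for $t>0$.

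Let $J_t=\int_0^tY_s\,ds$. Lemma 6 with $e=0$, applied to $Y$ extended by zero, gives

$$8aJ_t\le Y_t\le1+\lambda^2J_t.$$

For $t\ge1$, the ratio $U=X/Y$ thus satisfies, almost surely,

$$U_t=\int_1^tp(t,s)U_s\,ds+O(e^{-4at}),\qquad p(t,s)=\lambda R(t,s)Y_s/Y_t.\tag{18}$$

The mass of $p(t,\cdot)$ is at most one and tends to one. In addition,

$$C^{-1}e^{-C(t-s)}\le p(t,s)\le Ce^{-8a(t-s)}.$$

For some $\delta_1>0$, lags below $\delta_1$ carry mass at most $1/2$. Hence the running supremum of $|U|$ increases by $O(e^{-4at})$ over $[t-\delta_1,t]$, and $U$ is bounded.

Let $u=\limsup|U_t|$. Given $\widetilde\xi$, at most one value of $Z$ gives $u=0$. So $u>0$ almost surely. Up to a sign, choose $t_j\to\infty$ with $U_{t_j}\to u$. The lower bound on $p$ in (18) forces $\int_{t_j-\ell'}^{t_j}|U_s-u|\,ds\to0$ for every $\ell'$. A second use of (18) makes this convergence uniform on $[t_j-\ell',t_j]$.

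Since $I_t\le(u+o(1))J_t$, for every $\ell'$ there are arbitrarily large times $t_0$ with

$$X_s>4aI_s\ \text{ on }[t_0-\ell',t_0],\qquad I_{t_0}>e^{4at_0}.\tag{19}$$

These conditions are open. They therefore hold for the sampler, up to a sign, at a time $t_0=O_{\mathbb P}(1)$ exceeding any prescribed constant.

**Step 4: exponential growth.** Choose $\ell$ with $e^{-a\ell}\le1/2$. Then choose $L$ and $\eta$ with $C_\ell(Ce^{-aL}+2\eta)\le2a$. Take $\ell'=\ell+L+1$ in (19), with $t_0$ so large that $\zeta(1+t)\le\eta e^{at}$ for $t\ge t_0$.

As long as $X_s\ge aI_s$ persists after $t_0$, the function $I$ grows at exponential rate at least $a$. Lemma 6 then gives

$$X_t\ge8a(1-e^{-a\ell})I_t-2aI_t\ge2aI_t.$$

The jumps of $X$ vanish, so the inequality $X_t\ge aI_t$ persists until $\vartheta$. Hence $\vartheta\le a^{-1}\log n$ and $|\alpha_\vartheta|\ge a\varepsilon$ w.h.p. Setting $\varepsilon_0=a\varepsilon$ proves the first part of Theorem 1. Together with (15), we have also shown that, up to a sign,

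$$aI_t\le X_t\le CI_t\qquad(t_0\le t\le\varsigma).\tag{20}$$

#### 3.2.3 Comparison with a mirror spin (Proof of Claim (10))

Pass to a subsequence along which $(\mathcal P(x_{\lfloor\varsigma\rfloor+k}))_{k\in\mathbb Z}$ converges in law to $(\mathcal P_k)_{k\in\mathbb Z}$. By Lemma 1, these profiles are consistent under time shifts. They define functions $\alpha(t)$, $c(t,s)$ and $R(t,s)$ on the whole time axis.

By Lemma 3, every cluster point of $\mathcal P_k$ as $k\to\infty$ lies in $\mathfrak S$. By (20), we may assume $\alpha>0$ on $(-\infty,0]$.

**The input is nearly independent of the label.** Fix a small $\varepsilon'>0$. Let $k_0$ be the first integer with $I_{k_0}\ge U'\varepsilon'\sqrt n$, where $U'\sim\mathsf{Unif}[1,2]$ is independent of everything else. By (20), w.h.p. $I_{k_0}\le C\varepsilon'\sqrt n$ and $\varsigma-k_0\asymp\log(1/\varepsilon')$.

Reverse one label $v_i$, keeping $W$ and $v_{-i}$ fixed. The field at site $i$ changes by $O(|\alpha_t|+1/n)$, and every other field changes by $O(1/n)$. Stop both chains when $I_t$ reaches $C\varepsilon'\sqrt n$, or at $T_n$. Their relative entropy is then $O(\varepsilon'+T_n/n)$. On any given path, the two definitions of $k_0$ disagree with probability $O(T_n^2/(\varepsilon'n))$ over $U'$.

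By Pinsker's inequality, the laws of $(W,v_{-i},x_{k_0})$ given $v_i=1$ and given $v_i=-1$ are within $C\sqrt{\varepsilon'}+o(1)$ in total variation.

Now consider the empirical law of $(x_i,h_i,v_i)$ at $x=x_{k_0}$. It is tight for locally uniform convergence of $h_i$, because $\|W\partial_t\mu_t\|\le6$ and $F$ is Hölder. Pass to a joint limit. Let $\nu$ be the conditional expectation of the limiting empirical law, given the limiting profile of $x_{k_0}$. Write $(\sigma_0,h,\mathsf v)\sim\nu$.

Up to $o(1)$, both the profile and $h_i$ can be computed without $v_i$, by Lemmas 1 and 4(ii). So reversing $\mathsf v$ changes $\nu$ by a random amount $e$ in total variation, with $\mathbb Ee\le C\sqrt{\varepsilon'}$.

From the time $k_0$, run two copies of (8) with the same clock, uniforms and Gaussian process:

$$(\sigma,y)\text{ with input }(\sigma_0,\ h+\lambda\mathsf v\alpha),\qquad(\sigma',y')\text{ with input }(\sigma_0,\ h-\lambda\mathsf v\alpha).$$

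From now on $\mathsf E$ includes the average over $\nu$. We have three facts.

1. By Lemma 4(ii), the first copy reproduces site averages of the sampler. In particular, $\mathsf E[\mathsf v\sigma(t)]=\alpha(t)$ and $\mathsf E[\sigma(t)\sigma(s)]=c(t,s)$. With $N$ the noise of $\sigma$, we also have $\lambda\mathsf E[\sigma(t)\,dN_s]=R(t,s)\,ds$.
2. The laws of $(\sigma,y,\mathsf v)$ and $(\sigma',y',-\mathsf v)$ are within $e$ in total variation.
3. As long as $\alpha\ge0$, monotonicity gives $\mathsf v(\sigma-\sigma')\ge0$.

**A linear inequality.** Suppose $\alpha\ge0$ up to time $t$, and let $\theta\in[0,1]$. Define $\sigma''$ by subtracting $g=2\theta\lambda\mathsf v\alpha\mathbf 1_{[t-L,t]}$ from the input of $\sigma$. Then $\mathsf v\sigma''\ge\mathsf v\sigma'$, so

$$2\alpha(t)\ge\mathsf E\big[\mathsf v(\sigma(t)-\sigma''(t))\big]-O(e).$$

For a shift of the input in direction $g$, the score is $\lambda\int g\,dN$. The second derivative of $\mathsf E[\mathsf v\sigma(t)]$ along this shift is $O(\int g^2)$. Apply Taylor's formula and let $\varepsilon'\to0$. Almost surely,

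$$\alpha(t)\ge\theta\lambda\int_{t-L}^tR(t,s)\alpha(s)\,ds-C\theta^2\int_{t-L}^t\alpha(s)^2\,ds.\tag{21}$$

With $L=1$ and $\theta$ small, Lemma 4(iii) gives $\alpha(t)\ge c'\int_{t-1}^t\alpha$. So $\alpha$ has no first zero, and it is positive at all times.

**A nonlinear inequality.** Take a cluster point of $(\mathcal P_k)$, with overlap $\alpha$ and plateau $q$. Let $m,\bar y,m',\bar y'$ be the averages of the two copies over $[k,k+\ell]$. Set

$$H=\lambda\bar y-\lambda^2(1-q)m,\qquad H'=\lambda\bar y'-\lambda^2(1-q)m'.$$

Write $o(1)$ for errors that vanish in $L^1(\mathsf E)$ when $k\to\infty$ along the relevant subsequence and then $\ell\to\infty$. Lemmas 4(ii) and 5, with the Markov property, give

$$\mathsf E[\mathsf vm]=\alpha+o(1),\qquad\mathsf Em^2=q+o(1),\qquad\mathsf E|m-\tanh H|=o(1).$$

By fact 2, the same relations hold for $(m',H',-\mathsf v)$, up to $O(e)$.

Subtract the two versions of (8) and multiply by $\mathsf v$. By fact 3 and $R\ge0$, the memory of times before $k$ is nonnegative, so we may discard it. Inside the window, $R$ converges weakly to $-\lambda c'(t-s)$. This suffices because the spins jump only at the rings of one clock. Averaging over the window yields

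$$\mathsf v(\bar y-\bar y')\ge2\lambda\alpha+\lambda(1-q)\,\mathsf v(m-m')-o(1).$$

The middle term cancels the Onsager terms in $H$ and $H'$, leaving $\mathsf v(H-H')\ge2\lambda^2\alpha-o(1)$. The subtraction formula

$$\tanh H-\tanh H'=\tanh(H-H')\,(1-\tanh H\tanh H')$$

now gives

$$2\alpha\ge\tanh(2\lambda^2\alpha)\big(1-\mathsf E[mm']\big)-o(1)-O(e).$$

Up to errors of the same kind, $\mathsf E[mm']=q-\frac12\mathsf E(m-m')^2\le q-2\alpha^2$. Letting $\varepsilon'\to0$ proves (10).

#### 3.2.4 Identifying the limit

Suppose that $\alpha(t)\to0$. By (11), we then have $\lambda\int_{t-L_0}^tR\ge1+\gamma$ for all large $t$. Use (21) with $\theta=1$ and $L=L_0$. The lower bound on $R$ absorbs the quadratic term, so

$$\alpha(t)\ge(1+\gamma/2)\inf_{[t-L_0,t]}\alpha$$

for all large $t$. This fails whenever $\alpha$ attains its running minimum. Hence some cluster point has $\alpha>0$.

For this cluster point, put $b=\lambda^2\alpha$. Inequality (10) and the bound $x\coth x<1+x^2/3$ give

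$$\lambda^2(1-q)\le2b\coth(2b)-\frac{2b^2}{\lambda^2}<1+b^2\Big(\frac43-\frac2{\lambda^2}\Big)\le1\qquad\text{if }\lambda^2\le\frac32.\tag{22}$$

The second alternative in (9) is thus impossible, and $\alpha=q=q^\star$. In particular $q^\star>1-\lambda^{-2}$, so $q\le q^\star$ throughout $\mathfrak S$.

On $\mathfrak S$, the continuous functions $Q_\ell=\ell^{-2}\iint_{[0,\ell]^2}c$ decrease to $q$. By compactness, $Q_\ell<q^\star+\eta/2$ on $\mathfrak S$ for $\ell\ge\ell_0(\eta)$. So, almost surely, some $\mathcal P_k$ with $k\ge1$ satisfies the strict form of (4).

Lemma 1 transfers this open condition to the sampler. Every subsequence has a further subsequence to which the argument applies. The first $k-\varsigma$ satisfying (4) is therefore tight. This proves Theorem 1. ∎

## 4 Discussions

Near the threshold, the Gibbs sampler needs no tempering and no informative start to attain the Bayes risk. It also needs only $O(\log n)$ passes through the data, as does randomly initialized AMP.

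Several questions remain. Claims (9) and (10) hold for all $\lambda>1$, but for large $\lambda$ they do not exclude a marginal state with positive overlap. Doing so seems to require information on the number of small local fields in reachable states. It would also be useful to show that the chain stays in the Bayes-optimal state and mixes within it. Finally, our compactness arguments give no rates, so they do not allow $\lambda$ to approach $1$ as $n$ grows.

## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

**Gradient bound.** We use a computation of Bakry–Émery type. The discrete product rule is

$$\partial_j(fg)=f\partial_jg+g\partial_jf-2x_j\partial_jf\,\partial_jg.$$

The matrix $T_{ij}=\partial_j\tau_i$ satisfies $T_{ij}=\lambda A_{ij}D_{ii}+O(A_{ij}^2)$ and $|T_{ij}|\le C|A_{ij}|D_{ii}$. In particular, $\|T\|_{\rm op}\le C$. Let $f=P_tf_0$, and denote derivatives by subscripts. Then

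$$(\mathcal L-\partial_t)|\nabla f|^2=\sum_{i,j}V_{ii}f_{ij}^2+2|\nabla f|^2-2\sum_{i,j}T_{ij}f_if_j+4\sum_{i,j}x_jf_jT_{ij}f_{ij}.$$

Since $V_{ii}\ge D_{ii}$ and $\sum_iA_{ij}^2\le C$, the right side is at least $-C|\nabla f|^2$. The maximum principle gives $\max|\nabla P_tf_0|\le e^{Ct}\max|\nabla f_0|$. Linear $f_0$ give the bound on $G_t$.

**Concentration.** Constants may now depend on $L$. Call a map from the cube to $\mathbb R^n$ *regular* if its entries and the operator norm of its Jacobian are bounded. The identity and $\tau$ are regular. Regularity is preserved by $P_t$. It is also preserved by entrywise products, since the operator norm is submultiplicative for Hadamard products.

Write $Y\simeq Y'$ if $|Y-Y'|\le C\varepsilon+\zeta'$ with $\mathbb E\zeta'^2\le C/n$. If $|\nabla f|\le C/\sqrt n$, then

$$f(t,x_t)-f(s,x_s)\simeq\int_s^t(\partial_u+\mathcal L)f(u,x_u)\,du.\tag{23}$$

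Indeed, the extra drift is $\epsilon\cdot\nabla f$, and the bracket has rate at most $4|\nabla f|^2$. The function $f$ may depend on the history up to time $s$. Two applications show that, for regular $g$ and $g'$,

$$\langle g(x_s),g'(x_t)\rangle\simeq\langle g(x_s),P_{t-s}g'(x_s)\rangle\simeq\mathbb E_x\langle g(x_s),g'(x_t)\rangle.\tag{24}$$

The last expectation refers to the unperturbed chain. This proves the first two relations. The third is (23) for $f(u,\cdot)=\langle\mu_{t-u},\mu_{s-u}\rangle$.

The process $\langle\mu_{t-u}(x_u),N_{u\wedge s}\rangle$ has drift

$$\mathbf 1_{u\le s}\big(r_{t-u}(x_u)/\lambda+O(\varepsilon)\big)+\langle G_{t-u}\epsilon,N_{u\wedge s}\rangle$$

and bracket rate $O((1+\|N_{u\wedge s}\|^2)/n)$. This gives the fourth relation. With $\varepsilon=0$, it also gives the formula for $F$.

For the last relation, split $[0,s]$ into cells of length at most $\delta$. On a cell starting at $s'$, let $\omega=\frac12(1+x_{s'}\circ\tau(x_{s'}))$ and $f(u,x)=\langle\omega\circ x,\mu_{t-u}(x)\rangle$. Then

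$$(\partial_u+\mathcal L)f=\langle\omega\circ(\tau-x),\mu_{t-u}\rangle+\frac1n\sum_j\omega_jV_{jj}\,\partial_j\mu_{t-u,j}.$$

Because $\frac12(1+x_j\tau_j)V_{jj}=D_{jj}$, the last term is $r_{t-u}(x_u)/\lambda+O(\|x_u-x_{s'}\|)$. Outside an exponentially unlikely event, this error is $O(\sqrt\delta)$. Every other term in (23) is covered by (24).

So $\int_0^sr_{t-u}(x_u)\,du$ is within $C\sqrt\delta+(C\varepsilon+\zeta')/\delta$ of a number that does not depend on the perturbation. Taking expectations with $\varepsilon=0$ identifies this number with $F(t,s)$, to the same accuracy. Choose $\delta$, then $\varepsilon$, and apply Chebyshev's inequality. ∎

### A.2 Proof of Lemma 2

All matrices in $\operatorname{err}_L$ have norm at most $C_L$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $\mathbb P(|w^\top Qw-\operatorname{tr}Q/n|>z)\le2e^{-c_Lnz^2}$ for $z\le1$. Each entry of $G_u^\top w$ obeys the same tail bound. The entries of $G_u$ are $2$-Lipschitz in $u$, so a net of mesh $n^{-3}$ proves (i).

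For (ii), apply Dynkin's formula to $w\cdot\mu_{t-s}(x_s)$. Its drift is $(G_{t-s}^\top w)\cdot\epsilon$, where

$$\epsilon_j=\lambda b_sD_{jj}w_j+O(b_s^2w_j^2+1/n).$$

This gives (6), with $\xi_t$ the terminal value of the martingale part.

Under the additional assumptions, the martingales for terminal times $s\le t$ have bracket

$$\int_0^sw^\top G_{t-u}VG_{s-u}^\top w\,du+o(1).$$

This tends to $K(t,s)$ by Lemma 1. The expected sum of the absolute cubes of their jumps is at most $C_L\mathbb E\int\operatorname{err}_L$, which tends to zero. The martingale central limit theorem applies. ∎

### A.3 Proof of Lemma 3

**A backward martingale.** We use time reversal, in the manner of Lyons and Zheng (1988). For a ring $e=(j,t)$, put $\beta_e=x_{t-,j}-\tau_j(x_t)$. Let $\phi_e$ depend only on the clocks and on the configurations from time $t$ onward.

Given the clocks, the stationary chain read backward is the Gibbs sampler with the reversed schedule. So the $\beta_e$ are backward martingale differences, each with range two. Hoeffding's lemma and $\min\pi\ge e^{-Cn}$ give, from any starting point,

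$$\mathbb E_x\exp\Big(\sum_e\phi_e\beta_e-\tfrac12\sum_e\phi_e^2\Big)\le e^{Cn}.\tag{25}$$

**Counting windows.** By compactness, it suffices to treat one identity in (7) at fixed times. We must bound the number of $k$ for which it fails by more than a fixed $\delta$.

We claim that, w.h.p. and uniformly in $k$, the defect is within $\delta/2$ of $\frac1n\sum_e\phi_e\beta_e$. Here the sum is over a window of bounded length, and the $\phi_e$ are bounded and of the kind allowed in (25). Shift time so that $k=0$.

For the third identity, the claim follows from Lemma 1 and

$$\langle x_t,N_s-(x_s-x_0)\rangle=\frac1n\sum_{e=(j,u),\,u\le s}x_{t,j}\beta_e.$$

For the first two identities, the defect is approximately $f(x_s)-f(x_0)$, where $f=\langle v,x\rangle$ or $f=\langle x,\mu_u(x)\rangle$. In both cases $|\nabla f|\le C/\sqrt n$. This increment equals $-\sum_e\partial_jf\,\beta_e$ plus a martingale of variance $O(1/n)$. Clip $n\partial_jf$ at a large constant $C_1$. The discarded terms have compensator $O(1/C_1)$ and variance $O(1/n)$. This proves the claim.

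If many windows are defective, then $B'$ disjoint windows are defective with the same sign. W.h.p. each contains $O(n)$ rings. Apply (25) with a small multiple of $\pm\phi$ on these windows. Each choice of windows has probability at most $e^{Cn-c'B'n}$, and there are at most $2(T_n+1)^{B'}$ choices. Take $B'$ large. ∎

### A.4 Proof of Lemma 4

**Part (i).** Compare the sampler with the process in which all other spins ignore site $i$. In that process, $(M^{(i)},x_{s,-i})$ is independent of $w_i$. The relative entropy up to time $s$ is at most $Cs\,\mathbb E\sum_jM_{ij}^2=O(s)$.

The entropy inequality and Lemma 2(i) give $\mathbb E\,\mathcal E_L(x_k)\le C_L\sqrt{T_n/n}$. The sum over $k\le T_n$ tends to zero. Let $L$ grow slowly.

**Part (ii).** Discard $o(n)$ sites, so that each remaining summand of $\mathcal E_L(x)$ tends to zero. Condition on the clock and the uniform variables that drive site $i$. The other spins then satisfy Lemma 2(ii), with $A=M^{(i)}$, $w=w_i$ and $b_t=x_{t-,i}$.

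Since $b$ is constant between rings, Lemma 1 lets us replace $r$ by $R$ in (6). Hence

$$(Mx_t)_i=w_i\cdot\mu_t^{(i)}(x_{-i})+\lambda v_i\alpha(t)+\xi_t+\int_0^tR(t,s)x_{s,i}\,ds+o_{\mathbb P}(1).$$

The error is bounded, so taking expectations gives the statement about $h_i$.

The limit of $\xi$ is Gaussian and independent of the conditioning. Couple it to the process in (8) at the ring times and the given times. A time average can be included, because sampling it at $p$ uniform times has $L^2$ error $O(p^{-1/2})$. At each ring, the two decisions agree w.h.p., since $U$ has a bounded density. Induction over the rings completes the coupling.

**Part (iii).** Let $\sigma^{s,\pm}$ be the process (8) with its spin set to $\pm1$ at time $s$, using the same later randomness. Conditioning on one ring gives

$$\mathsf E[\sigma(t)N_u]=\int_0^u\mathsf E\Big[\operatorname{sech}^2(\lambda y(s))\,\frac{\sigma^{s,+}(t)-\sigma^{s,-}(t)}2\Big]ds\qquad(u\le t).\tag{26}$$

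By part (ii), the site average of the left side tends to $F(t,u)/\lambda$.

Fix a horizon $L$. Let $\rho(u)$ be the supremum over $t\le L$ of the essential supremum of $R(t,s)^-$ over lags $t-s\le u$. While $\sigma^{s,+}\ge\sigma^{s,-}$, the difference of the two fields is at least $-2\int_0^{t-s}\rho$. So the order is lost by time $t$ with probability at most $C_L\int_0^{t-s}\rho$.

By (26), this gives $\rho(u)\le C_L\int_0^u\rho$. Grönwall's inequality yields $\rho=0$.

The order is therefore preserved. The two spins remain different if no ring occurs, which has probability $e^{-(t-s)}$. Finally, $\|Mx\|\le\lambda+3$ bounds the site average of $\operatorname{sech}^2(\lambda(Mx)_i)$ from below. ∎

### A.5 Proof of Lemma 5

By compactness, it suffices to treat a sequence whose components $(c,F)$ converge to those of $\mathcal P$. We omit errors that vanish as $n\to\infty$. Put

$$\delta_\ell=\frac1\ell+\frac1\ell\int_0^\ell(c(u)-q)\,du,\qquad\kappa=\lambda^2(1-q),\qquad H=\lambda Mm-\kappa m.$$

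Two window averages of length at least $\ell$ have expected inner product in $[q,q+2\delta_\ell]$. Each is therefore within $4\delta_\ell$ of $m$ in mean square.

**The conditional mean is nearly constant.** Apply (25) and Jensen's inequality with $\phi_{(j,u)}=-\partial_u\mu_{u,j}(z)$. This gives $\int_0^\infty\|\partial_u\mu_u(z)\|^2du\le C$ for every $z$.

Let $s$ be uniform on $[\ell,\ell+\ell']$, where $\ell'$ is a large constant. Some $L\in\{\ell,2\ell,\dots,\ell^3\}$ satisfies

$$\mathbb E\int_{L-\ell}^L\|\partial_u\mu_u(x_s)\|^2du\le C/\ell^2.$$

The average of $\mu_u(x_s)$ over $[L-\ell,L]$ is the conditional mean of a window average, and $m$ is known at time $s$. Consequently,

$$\mathbb E\sup_{L-\ell\le u\le L}\|\mu_u(x_s)-m\|^2\le C\delta_\ell.\tag{27}$$

**The field after an idle period.** By the Markov property and Lemma 1, the hypotheses of Lemma 4(ii) hold in probability at $z=x_s$, with the same $(c,F)$. Condition on site $i$ being idle, that is, not ringing, during $[s,s+L]$. Then $(Mx_{s+L})_i$ is asymptotically Gaussian, with variance $1-\|\mu_L(z)\|^2$ and mean

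$$(M\mu_L(z))_i-\int_0^LR(L,u)\mu_{u,i}(z)\,du+\lambda(1-c(L))z_i.$$

Lags above $\ell$ carry response at most $\lambda\delta_\ell$. Hence, by (27), the conditional mean of $x_{s+L,i}-\tau_i(x_{s+L})$ equals $\Psi(z_i,H_i)$, with average error $O(\delta_\ell^{1/4})$. Here

$$\Psi(\sigma,H)=\sigma-\mathbb E\tanh(H+\kappa\sigma+\sqrt\kappa Z).$$

Suppose that $\sigma$ has weights proportional to $e^{H\sigma}$, and let $Y=H+\kappa\sigma+\sqrt\kappa Z$. Bayes' formula gives $\mathbb E[\sigma\mid Y]=\tanh Y$. So $\Psi(\cdot,H)$ has mean zero under these weights. It follows that

$$\Psi(\sigma,H)=\theta(H)(\sigma-\tanh H),\qquad1-\tanh\kappa\le\theta(H)\le1.$$

**Balance.** Condition on the history up to time $\ell$. In (25), use the rings in $[\ell+L,\ell+L+\ell']$ that end an idle period of length at least $L$. Give them the weights $\phi_e=\ell'^{-1/2}\operatorname{sign}(m_i-\tanh H_i)$. Jensen's inequality gives

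$$\mathbb E\big\langle\theta(H)\circ\operatorname{sign}(m-\tanh H),\ x_s-\tanh H\big\rangle\le Ce^{L}\ell'^{-1/2}+C\delta_\ell^{1/4}.$$

Averaging over $s$ replaces $x_s$ by $m$, at a cost $O(\sqrt{\delta_\ell})$. Taking $\ell'$ large, we obtain $\mathbb E\langle|m-\tanh H|\rangle\le C\delta_\ell^{1/4}$. The entries are bounded and $\delta_\ell\to0$, so the lemma follows. ∎

### A.6 Proof of Lemma 6

Let $\mathcal J_j=[t-jL_0,\,t-(j-1)L_0]$ and $u_j=\inf_{\mathcal J_j}X$. By (16a),

$$X_t\ge c_1\int_{\mathcal J_1}X-e,\qquad u_{j-1}\ge c_1\int_{\mathcal J_j}X-e\ge c_1L_0u_j-e.$$

For all but $3B$ indices, (16b) gives $u_{j-1}\ge(1+\gamma)\min(u_j,u_{j-1})-e$. If the minimum is $u_{j-1}$, then both $u_{j-1}$ and $u_j$ are $O(e)$. So in either case $u_{j-1}\ge(1+\gamma)u_j-Ce$.

Iterating yields $\int_{\mathcal J_j}X\le C(1+\gamma)^{-j}(X_t+C_\ell e)$, with $C$ independent of $\ell$. Sum over $j$. ∎

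## B Proof of Theorem 2

Suppose that the theorem fails for fixed $\gamma\in(0,1)$ and $\eta$. Let $\iota>0$ be small, and take a counterexample with $\delta$ much smaller than $\iota$. Fix $v$ and the internal randomness at values for which (5) has probability exceeding $e^{-\delta n}$.

**Step 1: Gaussian conditioning.** We may assume that the queries $z_1,\dots,z_T$ are orthonormal for $\langle\cdot,\cdot\rangle$. After adding one query, we may also assume $m=\sum_ka_kz_k$.

We use the conditioning argument of Bolthausen (2014), in the form of Li and Wei (2022). There are i.i.d. vectors $\phi_k\sim\mathcal N(0,I_n)$ such that $z_k$ depends only on $\phi_1,\dots,\phi_{k-1}$, and

$$Wz_k=\phi_k-\sum_{l\le k}\langle z_l,\phi_k\rangle z_l+\sqrt2\,\langle z_k,\phi_k\rangle z_k+\sum_{l<k}\langle z_k,\phi_l\rangle z_l.$$

This holds because the unexplored block of $W$ remains a GOE matrix, while symmetry determines the explored components. With $b_k=\langle\phi_k,m\rangle$, it follows that

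$$Wm=\sum_ka_k\phi_k+\sum_kb_kz_k-\sum_{k,l}\Xi_{kl}a_kz_l.\tag{28}$$

The matrix $\Xi$ is symmetric, with $\Xi_{kl}=\langle z_l,\phi_k\rangle$ for $l<k$ and $\Xi_{kk}=(2-\sqrt2)\langle z_k,\phi_k\rangle$. These entries are independent centered Gaussians of variance at most $1/n$. Outside probability $e^{-c\iota^2n}$, we therefore have $\|\Xi\|_{\rm op}\le\iota$ and $\|\sum_ku_k\phi_k\|\le2|u|$ for all $u$.

Cover the possible values of $(a,b,\langle v,m\rangle)$ by $(C/\iota)^{2T+1}$ sets of diameter $\iota$. For small $\delta$, we obtain an event $\mathcal A$ of probability at least $e^{-\iota^2n}$ with the following properties. On $\mathcal A$, both (5) and the two norm bounds hold. Also $(a,b,\langle v,m\rangle)$ is within $\iota$ of a fixed attained value $(a^\circ,b^\circ,\alpha^\circ)$.

**Step 2: reduction to one coordinate.** We use the transport inequality of Talagrand (1996) in its triangular form. If $\mathsf G$ is a standard Gaussian measure, the increasing triangular map from $\mathsf G$ to a law $\nu$ has expected squared displacement at most $2\operatorname{KL}(\nu\|\mathsf G)$.

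Apply this to the law of $\phi$ given $\mathcal A$. We obtain $\widetilde\phi\in\mathcal A$, with $\widetilde\phi_k$ depending only on $\phi_1,\dots,\phi_k$, and

$$\mathbb E\sum_k\|\widetilde\phi_k-\phi_k\|^2\le2\iota^2.$$

Run the algorithm on $\widetilde\phi$, and let $\widetilde z_k$ be its queries. Its output is within $\iota$ of $m^\circ=\sum_ka_k^\circ\widetilde z_k$. By the Cauchy–Schwarz inequality, the vector $(\mathbb E\langle\phi_k,m^\circ\rangle)_k$ is within $C\iota$ of $b^\circ$. The right side of (28) is then within $C\iota$, in root mean square, of

$$\sum_ka_k^\circ\phi_k+\sum_k\widetilde z_k\,\mathbb E\langle\phi_k,m^\circ\rangle.\tag{29}$$

Select a uniformly random coordinate $i$. Regard $i$ and all other coordinates of the $\phi_k$ as a seed, and put $\mathsf v=v_i$. We now have independent scalar Gaussians $\phi_k$. We also have scalar variables $z_k$, orthonormal in $L^2$, each depending only on the seed and on $\phi_1,\dots,\phi_{k-1}$.

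**Step 3: a Gaussian tower.** We embed these variables in a space on which multiplication by $W$ becomes an isometry plus its adjoint; compare the tree calculus of Jones and Pesenti (2024). From here on, $\|\cdot\|$ is the $L^2$ norm.

Let $\mathcal F_0$ be generated by the seed. Write $\Pi_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\Pi_{-1}=0$. Given $\mathcal F_k$, adjoin an independent isonormal Gaussian process indexed by the range of $\Pi_k-\Pi_{k-1}$. Together with $\mathcal F_k$, it generates $\mathcal F_{k+1}$.

These processes define an isometry $\mathsf W$ of $L^2$ into a Gaussian subspace. If $\Pi_{k-1}u=0$, then $\mathsf Wu$ is independent of $\mathcal F_k$. If $\Pi_{k-1}u=u$, then $\mathsf Wu$ is $\mathcal F_k$-measurable.

Realize the variables of Step 2 recursively by setting $\phi_k=\mathsf Wz_k$. Orthonormality ensures that their joint law is unchanged. For $m=\sum_ka_k^\circ z_k$, expression (29) equals $(\mathsf W+\mathsf W^*)m$. Define

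$$q=\mathbb Em^2,\qquad\alpha=\mathbb E[\mathsf vm],\qquad\mathsf O=\mathsf W^*m-\lambda(1-q)m,\qquad H=\lambda^2\alpha\mathsf v+\lambda\mathsf Wm+\lambda\mathsf O.$$

For small $\iota$, (5) implies

$$\|m-\tanh H\|\le C\iota,\qquad\lambda\|\operatorname{sech}^2H\|\le\theta:=\sqrt{1-\gamma/2},\qquad\big||\alpha|-q^\star\big|+|q-q^\star|\ge\eta/2.\tag{30}$$

**Step 4: the memory term $\mathsf O$ is small.** Let $d_k=\|(1-\Pi_k)m\|$ and $o_k=\|(1-\Pi_k)\mathsf O\|$. Both sequences are nonincreasing, and $d_k=0$ for large $k$. Since $(1-\Pi_k)\mathsf W^*=\mathsf W^*(1-\Pi_{k+1})$, we have $o_k\le(1+\lambda)d_k$. We claim that, for $k\ge0$,

$$d_k\le\theta d_{k-1}+C(o_k+\iota),\qquad o_{k-1}\le\big(\theta+C\sqrt{d_{k-1}}\big)o_k+C\iota.\tag{31}$$

Put $\Gamma=\mathsf W(1-\Pi_{k-1})m$ and $\widehat m=\tanh(\Pi_kH+\lambda\Gamma)$. The variable $\Gamma\sim\mathcal N(0,d_{k-1}^2)$ is independent of $\mathcal F_k$. Moreover,

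$$\tanh H-\widehat m=\lambda g\,(1-\Pi_k)\mathsf O$$

for a secant slope $g\in[0,1]$. The Gaussian Poincaré inequality for $\widehat m$, conditionally on $\mathcal F_k$, gives the first inequality in (31).

For the second, take a unit vector $u$ with $\Pi_{k-1}u=0$. Gaussian integration by parts gives $\mathbb E[\widehat m\,\mathsf Wu]=\lambda\mathbb E[1-\widehat m^2]\,\mathbb E[um]$. Also $|\mathbb E[um]|\le d_{k-1}$. Therefore

$$|\mathbb E[u\mathsf O]|\le\lambda o_k\|g\,\mathsf Wu\|+Cd_{k-1}o_k+C\iota.$$

Both $g$ and $\operatorname{sech}^2H$ are within $Cd_{k-1}$ of $g_k=\operatorname{sech}^2(\Pi_kH)$ in $L^2$. The variable $g_k$ is independent of $\mathsf Wu$. Hölder's inequality then gives $\lambda\|g\,\mathsf Wu\|\le\theta+C\sqrt{d_{k-1}}$. This proves (31).

Set $\theta'=(1+\theta)/2$, and choose $d_*>0$ with $\theta+C\sqrt{d_*}\le\theta'$. Let $j\ge-1$ be the first index with $d_j\le d_*$. Since $o_{j+1}\le o_j$, (31) gives $o_j\le C\iota$. Iterating downward gives $o_{j-l}\le C^{l+1}\iota$.

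Choose $p$ with $\theta'^p<d_*$, and suppose that $j>p$. For small $\iota$, (31) then gives $d_k\le\theta'd_{k-1}$ for $j-p\le k\le j-1$. Thus $d_{j-1}\le\theta'^p<d_*$, contradicting the choice of $j$. Hence $j\le p$, and

$$\|\mathsf O\|=o_{-1}\le C\iota,$$

with $C$ independent of $n$ and $T$.

**Step 5: the scalar equations.** The variable $\mathsf vH$ is now within $C\iota$ of a $\mathcal N(\lambda^2\alpha,\lambda^2q)$ variable. Let $\iota\to0$ and pass to a limit point $(\alpha,q)$. With $Y=\lambda^2\alpha+\lambda\sqrt q\,Z$, it satisfies

$$\alpha=\mathbb E\tanh Y,\qquad q=\mathbb E\tanh^2Y,\qquad\lambda^2\,\mathbb E\operatorname{sech}^4Y<1.$$

If $\alpha=0$, the Poincaré inequality and the last condition force $q=0$. That contradicts the last condition, since $\lambda>1$. By symmetry, we may assume $\alpha>0$.

Write $\Phi_l(b,s)=\mathbb E\tanh^l(b+\sqrt sZ)$. For $b>0$, the function $\Phi_2$ is strictly increasing in $b$. Since $\partial_b\Phi_1=1-\Phi_2$, the ratio $\Phi_1/b$ is strictly decreasing. So $\Phi_1(b,s)/b-\Phi_2(b,s)/s$ has at most one positive zero in $b$.

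It vanishes at $b=s$, by the Nishimori identity $\Phi_1(s,s)=\Phi_2(s,s)$. For $s=\lambda^2q$, it also vanishes at $b=\lambda^2\alpha$. Hence $\alpha=q$, and (2) gives $\alpha=q=q^\star$. This contradicts (30). ∎

## C Proof of Corollary 1

Fix a small $\eta$. By (9) and compactness, there is $\ell_1$ such that, on $\mathfrak S$:

- $Q_{\ell_1}<q^\star+\eta$;
- $Q_{\ell_1}<1-\lambda^{-2}$ whenever $\big||\alpha|-q^\star\big|\ge\eta$.

By Lemmas 1 and 3, w.h.p. all but $B$ of the averages $m_{k,\ell_1}$ satisfy the corresponding statements, up to a further error $\eta$.

Theorem 1 gives $\|\widehat m\|^2\ge q^\star-\eta$ w.h.p. for large $\ell$. Split the maximizing window into blocks of length $\ell_1$. For large $\ell$, the exceptional blocks and the leftover interval make up a fraction at most $\eta$ of it. The block averages then have mean squared norm at most $q^\star+O(\eta)$. So $\|\widehat m\|^2=q^\star+O(\eta)$, and their mean squared distance from $\widehat m$ is $O(\eta)$.

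Some nonexceptional block average is therefore within $O(\sqrt\eta)$ of $\widehat m$. Since $q^\star>1-\lambda^{-2}$, its overlap with $v$ is $\pm q^\star+O(\eta)$. Thus $|\langle v,\widehat m\rangle|=q^\star+O(\sqrt\eta)$. Finally,

$$n^{-2}\|vv^\top-\widehat m\widehat m^\top\|_{\mathsf F}^2=1-2\langle v,\widehat m\rangle^2+\|\widehat m\|^4=1-q^{\star2}+O(\sqrt\eta).$$

The loss is bounded, so letting $\eta\to0$ completes the proof. ∎

## References

- Ben Arous, G. and Guionnet, A. (1995). Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields* 102.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Bray, A. J. and Moore, M. A. (1980). Metastable states in spin glasses. *J. Phys. C* 13.
- Chen, Y., Shen, Y. and Xu, X. (2026). Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.
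- Cugliandolo, L. F., Dean, D. S. and Kurchan, J. (1997). Fluctuation-dissipation theorems and entropy production in relaxational systems. *Phys. Rev. Lett.* 79.
- Cugliandolo, L. F. and Kurchan, J. (1994). On the out-of-equilibrium relaxation of the Sherrington–Kirkpatrick model. *J. Phys. A* 27.
- Decelle, A., Krzakala, F., Moore, C. and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.
- Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.
- Du, H., Huang, B., Mohanty, S. and Rajaraman, A. (2026). Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
- Gheissari, R., Grant, C. and Yu, T. (2026). Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.
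- Grunwald, M. (1996). Sanov results for Glauber spin-glass dynamics. *Probab. Theory Related Fields* 106.
- Huang, B. and Sellke, M. (2025). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
- Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.
- Li, G., Fan, W. and Wei, Y. (2023). Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. arXiv:2302.03682.
- Li, G. and Wei, Y. (2022). A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.
- Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
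- Montanari, A. and Venkataramanan, R. (2021). Estimation of low-rank matrices via approximate message passing. *Ann. Statist.* 49.
- Paliy, V. and Sohn, Y. (2026). Rapid mixing within a phase for Ising models. arXiv:2610.23777.
- Plefka, T. (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* 15.
- Rajaraman, A. and Wu, D. X. (2025). Markov chains approximate message passing. arXiv:2512.02384.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- Sompolinsky, H. and Zippelius, A. (1982). Relaxational dynamics of the Edwards–Anderson model and the mean-field theory of spin-glasses. *Phys. Rev. B* 25.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of "Solvable model of a spin glass". *Philos. Mag.* 35.
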